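# Logarithmic Pruning Needs Only a Union Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strong Lottery Ticket Hypothesis says that a large random neural network can be pruned, with no training, to approximate any smaller network. Orseau, Hutter and Rivasplata showed that, for hyperbolically distributed weights, logarithmically many neurons per target weight are enough. We give a short, self-contained proof of their theorem, with the same distribution, slightly better constants, and one good event for all targets. A weight is approximated by repeatedly cancelling its leading binary digit, and a union bound supplies the neurons that this requires. The proof uses no golden-ratio decomposition, no concentration inequality and no random subset-sum theorem.

## 1 Introduction

Large neural networks are expensive to run, and in practice many of their connections can be removed at little cost in accuracy. Frankle and Carbin (2019) found sparse subnetworks that train as well as the whole network. Ramanujan et al. (2019) found subnetworks that perform well without being trained at all.

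Malach et al. (2020) explained the second observation by proving that a random ReLU network of polynomial width contains an approximation of any suitably bounded target. Two independent works then made the dependence on the accuracy logarithmic. Pensia et al. (2020) treated uniform weights, using the random subset-sum theorem of Lueker (1998). Orseau et al. (2020) treated hyperbolic weights, with explicit constants and no restriction on the spectral norms of the target.

We reprove the theorem of Orseau et al. from two observations. First, two numbers with the same sign and the same leading binary position lose that position when subtracted. So one *arbitrary* number from each signed dyadic interval is enough to approximate every weight. Second, the inputs of a layer can simply take turns choosing the neurons they need. The neurons already taken raise the chance of a failed choice by a factor that does not depend on the accuracy, and a union bound absorbs this factor.

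**Organization.** Sections 2 and 3 fix the notation and the statement to be proved. Section 4 bounds the propagation of errors, and Section 5 describes the random network. The main proof is in Section 6, and the one-neuron calculation it uses is in Section 7. Section 8 compares it with earlier proofs.

## 2 Notation and definitions

Write $[n]=\{1,\dots,n\}$ and $\sigma(x)=\max\{0,x\}$, applied coordinatewise. The norm $\|\cdot\|_2$ is Euclidean for vectors and spectral for matrices.

Fix widths $n_0,\dots,n_\ell$ with maximum $n_{\max}$, and a bound $w_{\max}>0$. A *target network* $F=F_\ell$ is given by
$$F_0(x)=x,\qquad F_i(x)=\sigma\big(W_i^*F_{i-1}(x)\big),\qquad W_i^*\in[-w_{\max},w_{\max}]^{n_i\times n_{i-1}}.$$
For a set of inputs $\mathcal X$, let $F_{\max}(\mathcal X)=\sup_{x\in\mathcal X}\max_{0\le i<\ell}\|F_i(x)\|_\infty$.

The *large network* $G$ has the same layers, with an intermediate layer of $M_i$ ReLU neurons inserted between layers $i-1$ and $i$. Consecutive layers are fully connected. A *pruned network* $\hat G$ results from setting some weights of $G$ to zero, and $\hat G_i(x)$ is its output at layer $i$.

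In our pruned networks, the map from layer $i-1$ to layer $i$ will have the form
$$y\mapsto\sigma\big(\hat W_i(y)\,y\big).\tag{1}$$
Here column $j$ of $\hat W_i(y)$ is taken from a matrix $\hat W_i^+$ if $y_j\ge0$, and from a matrix $\hat W_i^-$ otherwise. The entries of $\hat W_i^\pm$ are the *virtual weights*. Only the first layer can receive negative inputs, so we abbreviate $\hat W_i=\hat W_i^+$.

## 3 Objective

**Objective** (Orseau et al., 2020, Theorem 3). Let $\varepsilon>0$ and $\delta\in(0,1)$. Sample the weights of $G$ from the distribution in Section 5, with
$$M_i=\Big\lceil16k'\Big(n_in_{i-1}+\ln\frac{2\ell k'}{\delta}\Big)\Big\rceil,\qquad k'=\log_{3/2}\frac{3w_{\max}}{\varepsilon_w},\tag{2}$$
$$\varepsilon_w=\varepsilon\Big/\Big(e\,\ell\,n_{\max}^{3/2}\,F_{\max}(\mathcal X)\prod_{i=1}^{\ell}\max\{1,\|\hat W_i\|_2\}\Big).\tag{3}$$
Show that, with probability at least $1-\delta$, every target $F$ has a pruned network $\hat G$ with $\sup_{x\in\mathcal X}\|F(x)-\hat G(x)\|_2\le\varepsilon$.

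The right side of (3) involves the target and the pruned network, whereas $\varepsilon_w$ must be chosen before sampling. We therefore prove an error bound for each fixed $\varepsilon_w$. That bound is at most $\varepsilon$ whenever $\varepsilon_w$ is at most the right side of (3). Corollary 3 also shows how to choose $\varepsilon_w$ in advance.

## 4 Approximation Propagation

The passage from weights to outputs is the usual telescoping estimate, as in Malach et al. (2020) and Orseau et al. (2020).

**Lemma 1 (Propagation).** Suppose that the layers of $\hat G$ have the form (1), and that every virtual weight is within $\varepsilon_w$ of the corresponding target weight. Then
$$\sup_{x\in\mathcal X}\|F(x)-\hat G(x)\|_2\le\varepsilon_w\,\ell\,n_{\max}^{3/2}\,F_{\max}(\mathcal X)\prod_{i=2}^{\ell}\max\{1,\|\hat W_i\|_2\}.\tag{4}$$

*Proof.* Fix $x\in\mathcal X$. Put $d_i=\|F_i(x)-\hat G_i(x)\|_2$ and $A_i=\hat W_i(\hat G_{i-1}(x))$. Since $\sigma$ is 1-Lipschitz,
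$$d_i\le\|W_i^*-A_i\|_2\,\|F_{i-1}(x)\|_2+\|A_i\|_2\,d_{i-1}\le\varepsilon_wn_{\max}^{3/2}F_{\max}(\mathcal X)+\|A_i\|_2\,d_{i-1}.$$
We have $d_0=0$, and $A_i=\hat W_i$ for $i\ge2$. Unrolling bounds $d_\ell$ by $\ell$ terms, each at most $1/\ell$ times the right side of (4). ∎

If $\varepsilon_w\ge w_{\max}$, pruning everything already satisfies the hypothesis of the lemma. From now on, $0<\varepsilon_w<w_{\max}$.

## 5 Construction of the Network $G$ and Main Ideas

The weights of $G$ are independent, with exactly the distribution used by Orseau et al. Its density $p_w(w)$ is proportional to $1/|w|$ on $\alpha\le|w|\le\beta$, where
$$[\alpha,\beta]=[\alpha'/q,\beta'/q],\qquad\alpha'=\tfrac29\varepsilon_w,\qquad\beta'=\tfrac23w_{\max},\qquad q=(\alpha'\beta')^{1/4}.$$
Equivalently, the sign of $w$ is a fair coin and, independently, $\log_2|w|$ is uniform on $[\log_2\alpha,\log_2\beta]$. This interval has length
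$$L=\log_2\frac{3w_{\max}}{\varepsilon_w}>\log_23>1.58.$$

**Signed bins.** Let $k=\lceil\log_2(w_{\max}/\varepsilon_w)\rceil$, so that $k<L-\frac12$. For $s\in[k]$, the two *bins of level $s$* are
$$\pm\big(2^{-s}w_{\max},\ 2^{1-s}w_{\max}\big].$$
The $2k$ bins are disjoint. A number in $[-w_{\max},w_{\max}]$ that lies in no bin has absolute value at most $2^{-k}w_{\max}\le\varepsilon_w$.

**Slots.** In a given layer $i$, let $u_{tj}$ be the weight from input $j$ to intermediate neuron $t$, and let $v_{at}$ be the weight from $t$ to output $a$. If $t$ keeps only input $j$, its contribution to $a$ is
$$v_{at}\,\sigma(u_{tj}y_j)=\begin{cases}u_{tj}v_{at}\,y_j&\text{if }\operatorname{sgn}u_{tj}=\operatorname{sgn}y_j,\\0&\text{otherwise.}\end{cases}\tag{5}$$
So for each connection and each sign of its input, we want one product $u_{tj}v_{at}$ in each bin. A *slot* is a tuple $(j,a,\tau,I)$ consisting of an input, an output, a sign and a bin. Neuron $t$ *fits* this slot if
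$$\operatorname{sgn}u_{tj}=\tau\quad\text{and}\quad u_{tj}v_{at}\in I.$$
The layer has $4kn_in_{i-1}$ slots, and they do not depend on the target.

**Taking turns.** A neuron may serve many outputs, but only one input. The inputs therefore choose their neurons one after another. When the turn of input $j$ comes, none of the weights $u_{tj}$ has been inspected.

## 6 Theoretical Results

**Theorem 2 (Sampling bound).** Let $\delta\in(0,1)$, and suppose that for every $i\in[\ell]$,
$$M_i\ge9L\Big(3n_in_{i-1}+\ln\frac{2\ell L}{\delta}\Big).\tag{6}$$
Then, with probability at least $1-\delta$, every target $F$ has a pruned network $\hat G$ whose virtual weights are within $\varepsilon_w$ of the target weights, and which satisfies (4).

This contains the Objective. Indeed, $L=k'\log_2\frac32<0.585k'$ gives $27L<16k'$, so the widths (2) satisfy (6). Under (3), the right side of (4) is at most $\varepsilon/e$.

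*Proof.*

**Step 1. Filling the slots.** Fix a layer $i$, and write $M=M_i$ and $N=n_in_{i-1}$. Visit the inputs $j=1,\dots,n_{i-1}$ in order. Let $T_j$ be the set of neurons chosen by earlier inputs. For each slot of input $j$, choose the first neuron outside $T_j$ that fits it, if there is one. The same neuron may be chosen for several slots of $j$. Since there are $4kN$ slots, $|T_j|\le4kN$.

Fix a slot $(j,a,\tau,I)$ and condition on all weights except $u_{1j},\dots,u_{Mj}$. This determines $T_j$. The neurons now fit the slot independently, with probabilities $\pi_t$ that depend only on $v_{at}$. A direct calculation (Lemma 5) gives
$$\pi_t\le\frac1{2L},\qquad\mathbb E\,\pi_t\ge\frac1{9L}.$$
The conditional probability that the slot stays empty is therefore
$$\prod_{t\notin T_j}(1-\pi_t)\ \le\ \Big(1+\frac1{2L-1}\Big)^{4kN}\prod_{t=1}^M(1-\pi_t)\ \le\ e^{2N}\prod_{t=1}^M(1-\pi_t),\tag{7}$$
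where the last inequality uses $2k<2L-1$.

The last product no longer involves $T_j$. Its factors are independent, so its expectation is at most $e^{-M/(9L)}$. By a union bound and (6), some slot of the layer stays empty with probability at most
$$4kN\,e^{2N-M/(9L)}\le2Ne^{-N}\,\frac\delta\ell\le\frac\delta\ell.$$
Thus all slots of all layers are filled with probability at least $1-\delta$. Assume this event, and let $F$ be any target.

**Step 2. Cancelling leading digits.** Fix a layer $i$ and a triple $(j,a,\tau)$. The neurons chosen for its $2k$ slots provide one product $u_{tj}v_{at}$ in each bin. They are distinct, because the bins are disjoint.

Start from $r=(W_i^*)_{aj}$. As long as $r$ lies in a bin, subtract from $r$ the product provided for that bin. Two numbers in the same bin of level $s$ differ by less than $2^{-s}w_{\max}$, so the new $r$ lies in a bin of level greater than $s$, or in no bin. Hence no neuron is used twice, and the process stops with $|r|\le\varepsilon_w$. If $S_{aj}^\tau$ is the set of neurons used, then
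$$(\hat W_i^\tau)_{aj}:=\sum_{t\in S_{aj}^\tau}u_{tj}v_{at}$$
is within $\varepsilon_w$ of $(W_i^*)_{aj}$.

**Step 3. Pruning.** For each $(j,a,\tau)$ and each $t\in S_{aj}^\tau$, keep $u_{tj}$ and $v_{at}$. Prune all other weights. Different inputs chose disjoint sets of neurons, so each intermediate neuron keeps at most one input. By (5), the layer computes (1) with the matrices $\hat W_i^\pm$ of Step 2. Lemma 1 now gives (4). ∎

The unused factor $e$ in (3) lets us replace the norms of the pruned network by those of the target.

**Corollary 3 (Choosing $\varepsilon_w$ in advance).** Let $B>0$ and $\rho_1,\dots,\rho_\ell\ge1$, and set
$$\varepsilon_w=\varepsilon\big/\big(e\,\ell\,n_{\max}^{3/2}B\,\rho_1\cdots\rho_\ell\big).$$
On the event of Theorem 2, every target with $F_{\max}(\mathcal X)\le B$ and $\|W_i^*\|_2\le\rho_i$ for all $i$ has a pruned network within $\varepsilon$ of it on $\mathcal X$.

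*Proof.* If $\varepsilon_w\le1/(\ell n_{\max})$, then $\|\hat W_i\|_2\le\rho_i+n_{\max}\varepsilon_w\le(1+1/\ell)\rho_i$. The claim follows from (4) and $(1+1/\ell)^\ell\le e$. Otherwise $\varepsilon>\sqrt{n_{\max}}\,B\rho_\ell\ge\|F(x)\|_2$ on $\mathcal X$, and we prune everything. ∎

The choice $\rho_i=\max\{1,n_{\max}w_{\max}\}$ is valid for every target, so no assumption on the spectral norms is needed.

**Remark 4 (Wide layers).** Following Pensia et al. (2020), one can instead give each input a private block of $m$ neurons. A slot then stays empty with probability at most $e^{-m/(9L)}$, and Steps 2 and 3 are unchanged. So the conclusion of Theorem 2 also holds with
$$M_i=n_{i-1}\Big\lceil9L\ln\frac{4\ell Ln_in_{i-1}}{\delta}\Big\rceil.$$
This is smaller than (6) for wide layers. It does not imply the Objective, because it multiplies $\ln(1/\delta)$ by $n_{i-1}$. Taking turns avoids that loss.

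## 7 Technical lemma: One random neuron

**Lemma 5 (Probability of a fit).** Let $u,v\sim p_w$ be independent. For a sign $\tau$ and a bin $I$, put $\pi=P(\operatorname{sgn}u=\tau,\ uv\in I\mid v)$. Then $\pi\le1/(2L)$ and $\mathbb E\,\pi\ge1/(9L)$.

*Proof.* Given $v$, the event prescribes the sign of $u$ and confines $\log_2|u|$ to an interval of length 1. This proves the first bound.

Let $s$ be the level of $I$. The signs of $u$ and $v$ are both correct with probability $\frac14$. Independently, we need $Y=\log_2(w_{\max}/|uv|)$ to lie in $[s-1,s)$. The variable $Y$ is a sum of two independent uniform variables on intervals of length $L$. It thus has the triangular density $\max\{0,L-|y-c|\}/L^2$, with centre
$$c=\log_2\frac{w_{\max}}{\alpha\beta}=\frac L2+\log_2\frac32.$$
Consequently
$$\mathbb E\,\pi\ge\frac{L-D}{4L^2},\qquad\text{where }D=\int_{s-1}^s|y-c|\,dy,$$
and it suffices to check that $D\le5L/9$. If $s\ge2$, then $[s-1,s]\subset[1,L]\subset[c-L/2,\,c+L/2]$, so $D\le L/2$. If $s=1$, then $c>1$ and $L>1.58$ give $D=c-\frac12<L/2+0.085<5L/9$. ∎

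## 8 Related Work

**Borrowed ideas.** The intermediate layer and the separate treatment of the two signs of an input come from Malach et al. (2020). The hyperbolic distribution, the use of one product weight per scale, and the triangular law of its logarithm come from Orseau et al. (2020). Letting a neuron keep one input and many outputs is due to Pensia et al. (2020). Step 2 is the familiar cancellation in floating-point subtraction, and signed digits are classical in computer arithmetic (Avizienis, 1961). Sreenivasan et al. (2021) use exact binary expansions to prune deeper networks with weights $\pm1$. Our contribution is to combine signed cancellation with the turn-taking estimate (7).

**The original proof.** Orseau et al. approach each weight from one side. This requires intervals whose ratio is at most the golden ratio, and an induction that keeps the remainder small enough. With both signs available, Step 2 needs only the length of a dyadic interval. Their propagation bound uses a separate lemma on recursive sequences, which direct unrolling makes unnecessary.

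To obtain enough neurons, they sort them into categories and prove an occupancy lemma from the Chernoff–Hoeffding theorem. A neuron has a different product for each input–output pair, so the neurons must also be assigned to connections, a step their batch argument leaves implicit. Inequality (7) handles both supply and assignment, using only the probability that no neuron fits.

The closest precursor of Step 1 is the sample recycling in their Appendix D. That procedure keeps both factors of every product uninspected. It needs a cyclic schedule and a replenished pool of neurons, and it multiplies $\ln(1/\delta)$ by $\max\{n_i,n_{i-1}\}$. In (7), only the incoming weights have to be fresh.

**Subset-sum proofs.** For uniform weights and targets of spectral norm at most 1, Pensia et al. obtain a smaller order of width, with an unspecified constant. We do not reprove that result. It rests on the martingale argument of Lueker (1998). Da Cunha et al. (2022) simplified that argument to a two-phase analysis of the measure of approximable targets, using stopping times and Hoeffding bounds. Kumar and Natale (2026) extend this analysis to quantized weights. These theorems do not directly give (2), since $p_w$ depends on $\varepsilon_w$ and vanishes near zero. The present proof has no such growth process to analyse.

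## 9 Conclusion

The logarithmic pruning theorem, with its original distribution and constants, follows from a union bound and the cancellation of leading digits. The proof also constructs the mask. Neurons are assigned once, before the target is known, and each virtual weight is then found with at most $k$ subtractions.

## References

- A. Avizienis. Signed-digit number representations for fast parallel arithmetic. *IRE Transactions on Electronic Computers*, EC-10:389–400, 1961.
- A. da Cunha, F. d'Amore, F. Giroire, H. Lesfari, E. Natale, and L. Viennot. Revisiting the random subset sum problem. arXiv:2204.13929, 2022.
- J. Frankle and M. Carbin. The lottery ticket hypothesis: Finding sparse, trainable neural networks. *ICLR*, 2019.
- A. Kumar and E. Natale. A unified framework for quantized and continuous strong lottery tickets. arXiv:2607.03860, 2026.
- G. Lueker. Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures and Algorithms*, 12:51–62, 1998.
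- E. Malach, G. Yehudai, S. Shalev-Shwartz, and O. Shamir. Proving the lottery ticket hypothesis: Pruning is all you need. *ICML*, 2020. arXiv:2002.00585.
- L. Orseau, M. Hutter, and O. Rivasplata. Logarithmic pruning is all you need. *NeurIPS*, 2020. arXiv:2006.12156.
- A. Pensia, S. Rajput, A. Nagle, H. Vishwakarma, and D. Papailiopoulos. Optimal lottery tickets via SubsetSum: Logarithmic over-parameterization is sufficient. *NeurIPS*, 2020. arXiv:2006.07990.
- V. Ramanujan, M. Wortsman, A. Kembhavi, A. Farhadi, and M. Rastegari. What's hidden in a randomly weighted neural network? arXiv:1911.13299, 2019.
- K. Sreenivasan, S. Rajput, J. Sohn, and D. Papailiopoulos. Finding everything within random binary networks. arXiv:2110.08996, 2021.
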